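# Dimension of the set of solutions of shifted minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set swept out by the local solutions of the problems $\max_{0\le i\le m}\{f_i(x)+t_i\}+c\cdot x\to\min$, $x\in R^n$, as the constants $t_i$ vary, where $1\le m<n$. If the $f_i$ are continuous, then for almost every $c$ this set has dimension at most $2m$. If they belong to $C^{1,\alpha}$, $0\le\alpha\le1$, then for almost every $c$ the solutions with affinely independent active gradients form a set of dimension at most $\min\{2m/(1+\alpha),\ m+(n-m)(1-\alpha)/2\}$. The latter bound is sharp for all such $n,m,\alpha$. Baire category gives a different answer. For most coercive problems with two $C^1$ functions and $c=0$, the global solutions sweep out a totally disconnected, purely unrectifiable set of Hausdorff dimension $1$ and packing dimension $n$.

**Keywords** Hausdorff dimension · Linear perturbation · Minimax problem · Pareto set · Residual set

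**Mathematics Subject Classification** 49J35 · 90C29 · 28A78 · 54E52

## 1 Introduction

Zaslavski [16] proved that for most pairs of $C^1$ functions the problem $\max\{f(x),g(x)\}\to\min$ has no solution at which $f$ and $g$ have equal values and equal gradients. A solution with $f=g$ therefore typically lies on a $C^1$ hypersurface along which the objective has a kink. When $f$ is replaced by $f+t$, this hypersurface moves smoothly with $t$. We ask how the solution moves. Does it trace a curve, and if not, how large is the set which it sweeps out?

We consider two meanings of "most problems". One is Baire category, as in [16]. The other, as in Spingarn and Rockafellar [14], is to fix arbitrary data and add almost any linear function to the objective. In the second setting we allow any number $m+1\le n$ of functions.

The set in question is the weak Pareto set of the data. Its study for generic smooth data goes back to Smale [13]. Lovison and Pecci [10] stratify local Pareto sets of generic maps with sufficiently many derivatives, and Hamada et al. [8] treat smooth strongly convex problems. These results do not apply to the class of [16], and we know of no earlier dimension estimate for nonconvex data of class $C^1$ or $C^{1,\alpha}$.

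Two other subjects provide analogs of our results. Shadow boundaries of a convex body have finite measure for almost every direction [15], although typical shadow boundaries have infinite measure [7]. In discrete optimization, random perturbations of linear objectives leave only polynomially many Pareto optima on average [3,12].

We denote by $|\cdot|$ the Euclidean norm and by $B(r)$ the closed ball of radius $r$ centered at zero. The symbols $\mathcal H^s$, $\dim_H$ and $\dim_P$ stand for Hausdorff measure, Hausdorff dimension and packing dimension. Recall from [5] that $\dim_H X\le\dim_PX$, and that $\dim_PX$ is the infimum of all $s$ such that $X$ is a countable union of bounded sets of upper box dimension at most $s$. For $0<\alpha\le1$ let $C^{1,\alpha}(R^n)$ consist of the functions whose gradients are $\alpha$-Hölder on bounded sets, and put $C^{1,0}(R^n)=C^1(R^n)$.

Let $F=(f_0,\dots,f_m)$ be a continuous map on $R^n$. For $t\in R^{m+1}$ and $c\in R^n$ consider the problem

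$$\max_{0\le i\le m}\{f_i(x)+t_i\}+c\cdot x\to\min,\quad x\in R^n. \tag{1.1}$$

Denote by $L_c(F)$ the set of points which are local solutions of (1.1) for some $t$. An index $i$ is *active* at $x$ if it attains the maximum in (1.1). If $F$ is of class $C^1$, a local solution is *regular* if the gradients of the active functions at this point are affinely independent. For $m=1$ this excludes exactly the degeneracy studied in [16]. Denote by $L_c^{\rm reg}(F)$ the set of points which are regular local solutions for some $t$. Set

$$D(n,m,\alpha)=\min\Big\{\frac{2m}{1+\alpha},\ m+\frac{(n-m)(1-\alpha)}2\Big\}. \tag{1.2}$$

**Theorem 1.1** *Let $1\le m<n$ and $0\le\alpha\le1$.*

(a) *If $f_0,\dots,f_m$ are continuous, then for almost every $c\in R^n$ the set $L_c(F)$ has $\sigma$-finite $\mathcal H^{2m}$ measure and $\dim_PL_c(F)\le2m$.*

(b) *If $f_0,\dots,f_m\in C^{1,\alpha}(R^n)$ and $D=D(n,m,\alpha)$, then for almost every $c\in R^n$ the set $L^{\rm reg}_c(F)$ has $\sigma$-finite $\mathcal H^D$ measure and $\dim_PL^{\rm reg}_c(F)\le D$.*

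(c) *If $f_0,\dots,f_m\in C^{1,1}(R^n)$, then for almost every $c\in R^n$ the set $L^{\rm reg}_c(F)$ is covered, up to an $\mathcal H^m$-null set, by countably many Lipschitz images of $R^m$.*

**Theorem 1.2** *Let $1\le m<n$ and $0\le\alpha\le1$. There exist $f_0,\dots,f_m\in C^{1,\alpha}(R^n)$ with the following properties. Their gradients are affinely independent at every point, and $\max_if_i(x)\to\infty$ as $|x|\to\infty$. For almost every $c\in B(1)$, the points which are the unique global solution of (1.1) for some $t$ form a set of Hausdorff dimension $D(n,m,\alpha)$.*

For two functions the sharp bound for regular solutions is thus $(3-\alpha)/2$ in the plane and $2/(1+\alpha)$ for every $n\ge3$. In the $C^1$ setting of [16] these numbers are $3/2$ and $2$. In general, (1.2) is the dimension of the graph of a fractional Brownian field from $R^m$ to $R^{n-m}$ of index $(1+\alpha)/2$; see [1].

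Theorem 1.2 also shows that the bound $2m$ in (a) is sharp for $C^1$ data when $n\ge3m$. In the remaining cases we do not determine whether nonregular solutions can raise the dimension above (1.2). Sharpness is asserted only for the perturbation in (1.1), in which all the functions receive the same linear term.

As in [16], denote by $\mathcal M$ the set of pairs $f,g\in C^1(R^n)$ such that $\max\{f(x),g(x)\}\to\infty$ as $|x|\to\infty$. It is a complete metric space in which convergence means uniform convergence on $R^n$ of the functions and their gradients. We write $\|f\|_1=\sup_x\max\{|f(x)|,|\nabla f(x)|\}$. Denote by $G$ the set of pairs for which $\max\{f,g\}$ has a global minimizer $x$ with $f(x)=g(x)$ and $\nabla f(x)=\nabla g(x)$. Set

$$P(f,g)=\bigcup_{t\in R^1}\operatorname{argmin}\,\max\{f+t,g\}.$$

**Theorem 1.3** *Let $n\ge2$. There is a countable intersection of open everywhere dense subsets of $\mathcal M$ whose elements $(f,g)$ have the following properties.*

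(a) *$(f+t,g)\notin G$ for every $t\in R^1$.*

(b) *$P(f,g)$ is totally disconnected and meets every Lipschitz curve in an $\mathcal H^1$-null set.*

(c) *If an open set $V$ meets $P(f,g)$, then $\dim_H(P(f,g)\cap V)=1$ and $\dim_P(P(f,g)\cap V)=n$.*

## 2 Proof of Theorem 1.1

We show that the relation between the perturbation $c$ and the solution $x$ is monotone up to a controlled error. We then apply, one scale at a time, Minty's parametrization of monotone sets [11]; see also [2]. The letter $C$ denotes positive constants which do not depend on the scale.

For a bounded set $X$ let $N(X,r)$ be the least number of sets of diameter at most $r$ which cover $X$. For $E\subset R^n\times R^n$ put $E_c=\{x:(c,x)\in E\}$.

**Lemma 2.1** *Let $s\ge0$. Assume that for each $r\in(0,1]$ the set $E$ is covered by finitely many sets $Q_\nu\times X_\nu$, where the $Q_\nu$ are balls, such that*

$$\sum_\nu\operatorname{vol}(Q_\nu)N(X_\nu,r)\le Cr^{-s}. \tag{2.1}$$

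*Then for almost every $c$ we have $\mathcal H^s(E_c)<\infty$, and the upper box dimension of $E_c$ is at most $s$.*

*Proof* For $r=2^{-j}$ set $u_j=r^s\sum_\nu N(X_\nu,r)1_{Q_\nu}$. These functions are measurable, $\int u_j\le C$, and $N(E_c,2^{-j})\le2^{js}u_j(c)$. By Fatou's lemma $\liminf u_j<\infty$ almost everywhere, which gives the first assertion. Also $\sum j^{-2}u_j<\infty$ almost everywhere, which gives the second. ∎

We also use the standard multiplier rule [4]: if $F$ is of class $C^1$ and $x$ is a local solution of (1.1), then $-c$ is a convex combination of the active gradients at $x$. When two points $(c,x)$ and $(c',x')$ are compared, we write $\Delta c=c-c'$, $\Delta x=x-x'$, $\Delta w=w(x)-w(x')$, and so on.

*Proof of (a).* Put $w=(f_1-f_0,\dots,f_m-f_0)$. For a natural number $l$ and a closed ball $B$ with rational center and radius, let $E$ be the set of $(c,x)\in B(l)\times B$ such that

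$$\max_i\{f_i(y)-f_i(x)\}+c\cdot(y-x)\ge0\quad\text{for all }y\in B. \tag{2.2}$$

Every $(c,x)$ with $x\in L_c(F)$ belongs to one of these countably many sets, so it suffices to consider one of them.

Let $(c,x),(c',x')\in E$. Take $y=x'$ in (2.2), interchange the two points, and add. This gives

$$\Delta c\cdot\Delta x\le\max_i\Delta f_i-\min_i\Delta f_i\le2|\Delta w|.$$

Let $r\in(0,1]$. Since $x-c$ and $w(x)$ are bounded on $E$, we can split $E$ into at most $Cr^{-n-2m}$ classes, in each of which $|\Delta x-\Delta c|\le r$ and $|\Delta w|\le r^2$. Within a class

$$|\Delta c|^2+|\Delta x|^2=|\Delta x-\Delta c|^2+2\Delta c\cdot\Delta x\le5r^2.$$

Hence (2.1) holds with $s=2m$, and (a) follows. ∎

*Proof of (b).* We proceed in three steps: localization, a monotonicity inequality, and counting.

*Step 1.* It suffices to treat solutions with a fixed set of active indices. After relabeling, this set is $\{0,\dots,p\}$ with $0\le p\le m$. Now put $w=(f_1-f_0,\dots,f_p-f_0)$. If $p=0$, the terms containing $w$ or $\lambda$ below are absent.

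Consider the open set where the derivative of $w$ has rank $p$. By the inverse function theorem it has a countable base of bounded open sets $U$, each of which admits a bi-Lipschitz map $\Phi=(w,v)$ onto an open box in $R^p\times R^{n-p}$. For such a $U$, let $E$ be the set of $(c,x)$ with $x\in U$ for which

$$f_0(y)+c\cdot y\ge f_0(x)+c\cdot x\quad\text{whenever } y\in U,\ w(y)=w(x), \tag{2.3}$$

and for which there is $\lambda\in[0,1]^p$ satisfying

$$\nabla f_0(x)+\sum_{i=1}^p\lambda_i\nabla w_i(x)+c=0. \tag{2.4}$$

The vector $\lambda$ is determined by $(c,x)$, and (2.4) shows that $E$ is bounded.

Let $x$ be a regular local solution with the given active set. At points $y$ near $x$ with $w(y)=w(x)$, the objective equals $f_0(y)+t_0+c\cdot y$. Together with the multiplier rule, this shows that $(c,x)$ belongs to one of the sets $E$. We fix one of them.

*Step 2.* We claim that there is $K>0$ such that any two points of $E$ satisfy

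$$\Delta c\cdot\Delta x\le\Delta\lambda\cdot\Delta w+K|\Delta w|^{1+\alpha}+K|\Delta c||\Delta w|. \tag{2.5}$$

Put $z=\Phi^{-1}(w(x),v(x'))$. Then $z\in U$, $w(z)=w(x)$ and $|z-x'|\le C|\Delta w|$. By (2.4) the function $\Lambda(y)=f_0(y)+\lambda'\cdot w(y)+c'\cdot y$ has zero gradient at $x'$. Therefore

$$\Lambda(z)\le\Lambda(x')+C|\Delta w|^{1+\alpha}.$$

Combined with (2.3), this gives

$$\begin{aligned}f_0(x)+c\cdot x&\le f_0(z)+c\cdot z=\Lambda(z)-\lambda'\cdot w(x)+\Delta c\cdot z\\&\le f_0(x')+c\cdot x'-\lambda'\cdot\Delta w+C|\Delta w|^{1+\alpha}+C|\Delta c||\Delta w|.\end{aligned}$$

Adding the same inequality with the two points interchanged, we obtain (2.5).

*Step 3.* Let $\tau\in(0,1]$ and set

$$\delta=\tau^{(1+\alpha)/2},\qquad A=2(K^2+K+1)\tau^{\alpha-1}.$$

The vectors $x-c$ and $w(x)+\lambda/A$ are bounded on $E$, uniformly in $\tau$. So $E$ splits into at most $C\delta^{-n}\tau^{-p}$ classes, in each of which

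$$|\Delta x-\Delta c|\le\delta,\qquad|\Delta w+\Delta\lambda/A|\le\tau. \tag{2.6}$$

For two points satisfying (2.6) we have

$$\begin{aligned}\Delta c\cdot\Delta x&\ge\tfrac12(|\Delta c|^2+|\Delta x|^2-\delta^2),\\ \Delta\lambda\cdot\Delta w&\le A(\tau|\Delta w|-|\Delta w|^2)\le\tfrac A2(\tau^2-|\Delta w|^2),\\ K|\Delta w|^{1+\alpha}&\le K\delta^2+K\tau^{\alpha-1}|\Delta w|^2,\\ K|\Delta c||\Delta w|&\le\tfrac14|\Delta c|^2+K^2\tau^{\alpha-1}|\Delta w|^2.\end{aligned}$$

Substitution into (2.5) yields

$$\tfrac14|\Delta c|^2+\tfrac12|\Delta x|^2+\tau^{\alpha-1}|\Delta w|^2\le C\delta^2. \tag{2.7}$$

Thus each class lies in a set $Q_\nu\times X_\nu$, where $Q_\nu$ is a ball of radius $C\delta$, $X_\nu\subset U$, $\operatorname{diam}X_\nu\le C\delta$ and $\operatorname{diam}w(X_\nu)\le C\tau$.

We apply Lemma 2.1 twice. For $r=\delta$ the sum in (2.1) is at most

$$C\tau^{-p}=Cr^{-2p/(1+\alpha)}.$$

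For $r=\tau$, the map $\Phi$ shows that $N(X_\nu,\tau)\le C(\delta/\tau)^{n-p}$, so the sum is at most

$$Cr^{-p-(n-p)(1-\alpha)/2}.$$

Hence Lemma 2.1 applies with $s=D(n,p,\alpha)$. Both terms in (1.2) increase with $m$, so $D(n,p,\alpha)\le D(n,m,\alpha)$, and (b) follows. ∎

*Proof of (c).* Here $\alpha=1$ and $D(n,p,1)=p$. For almost every $c$ the sets $E_c$ with $p<m$ are $\mathcal H^m$-null, so let $p=m$.

Now $A$ is constant, $\delta=\tau$, and (2.6) implies (2.7) for every $\tau>0$. Therefore $(c,x)\in E$ is a Lipschitz function of $(x-c,\,w(x)+\lambda/A)\in R^{n+m}$. Extend this function to a Lipschitz map $(\hat c,\hat x)$ on $R^{n+m}$. Then $E_c\subset\hat x(\hat c^{-1}(c))$.

By [6, 3.2.15], almost every fiber of a Lipschitz map $R^{n+m}\to R^n$ is covered, up to an $\mathcal H^m$-null set, by countably many Lipschitz images of $R^m$. The map $\hat x$ preserves this property. Theorem 1.1 is proved. ∎

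## 3 Proof of Theorem 1.2

Put $k=n-m$ and $H=(1+\alpha)/2$, and write $x=(u,y)\in R^m\times R^k$. We construct a problem in which the shifts prescribe $u$, while $y$ minimizes a strongly convex function depending roughly on $u$. The dimension is then estimated by the energy method with random coefficients, as in Hunt's treatment of Weierstrass graphs [9].

*Step 1.* Choose a $C^\infty$ function $b:R^m\to[0,1]$ with support in $(-1,1)^m$ which equals $1$ on $[-1/2,1/2]^m$. Let $\omega=(\xi_{jql},\eta_{jql})$, where $j\ge1$, $q\in\mathbb Z^m$ and $1\le l\le k$, be a family of independent random variables uniformly distributed on $[-1,1]$. Put $\delta_j=2^{-jH}$ and

$$\Psi_j(u,y)=\delta_j^2\sum_{q\in\mathbb Z^m}b(2^ju-q)\sum_{l=1}^k\big(\xi_{jql}\cos(y_l/\delta_j)+\eta_{jql}\sin(y_l/\delta_j)\big).$$

At each point at most $2^m$ values of $q$ contribute, and $\delta_j^{-1}\le2^j$. Hence, uniformly in $\omega$,

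$$|\Psi_j|\le C,\quad|\nabla\Psi_j|\le C2^{-j\alpha},\quad\|\nabla^2\Psi_j\|\le C2^{j(1-\alpha)},\quad\|\nabla_y^2\Psi_j\|\le C.$$

The two middle estimates imply $|\nabla\Psi_j(x)-\nabla\Psi_j(x')|\le C|x-x'|^\alpha$. Consequently

$$\Psi=\varepsilon\sum_{j\ge1}j^{-2}\Psi_j$$

is bounded, belongs to $C^{1,\alpha}(R^n)$ and is of class $C^2$ in $y$. Fix $\varepsilon>0$ so small that $|\nabla\Psi|\le1$ and $\|\nabla_y^2\Psi\|\le1/2$ for every $\omega$.

Let $v_0,\dots,v_m$ be the vertices of a simplex in $R^m$ containing $B(3)$. Define

$$\varphi(u,y)=\tfrac12|y|^2+\Psi(u,y),\qquad f_i(u,y)=\varphi(u,y)+v_i\cdot u.$$

The gradients of the $f_i$ are affinely independent everywhere. Since $\max_iv_i\cdot u\ge3|u|$, the growth condition holds.

Let $c=(c_u,c_y)\in B(1)$, $s\in[0,1]^m$ and $t_i=-v_i\cdot s$. The objective of (1.1) is

$$\varphi(u,y)+c\cdot x+\max_iv_i\cdot(u-s).$$

The sum of its first two terms is $2$-Lipschitz in $u$. So for fixed $y$ its only minimizer is $u=s$. Since

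$$\tfrac12I\le\nabla_y^2\varphi\le\tfrac32I, \tag{3.1}$$

problem (1.1) has a unique global solution $(s,y(s))$, determined by

$$\nabla_y\varphi(s,y(s))+c_y=0. \tag{3.2}$$

By (3.1), $y(s)$ depends continuously on $(s,c,\omega)$, where $\omega$ carries the product topology.

*Step 2.* Let $H'>H$. We show that for all $c\in B(1)$, $r>0$ and distinct $s,s'\in[0,1]^m$,

$$\mathbb P\{|y(s)-y(s')|\le r\}\le C\big(r|s-s'|^{-H'}\big)^k. \tag{3.3}$$

Put $h=\max_i|s_i-s_i'|$. Choose $j\ge1$ with $h/4<2^{-j}\le h/2$, and then $q\in\mathbb Z^m$ with $2^js-q\in[-1/2,1/2]^m$. Then $b(2^js-q)=1$ and $b(2^js'-q)=0$.

Condition on all the random variables except the $2k$ variables with these indices $j$ and $q$. The function $\varphi(s',\cdot)$, and hence the point $y'=y(s')$, is now fixed. The vector

$$Y=\nabla_y\varphi(s,y')+c_y$$

is a fixed vector plus the vector with coordinates

$$\sigma\big(-\xi_{jql}\sin(y_l'/\delta_j)+\eta_{jql}\cos(y'_l/\delta_j)\big),\qquad\sigma=\varepsilon j^{-2}\delta_j.$$

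These coordinates are independent. Each has density at most $1/\sigma$, because either the sine or the cosine has modulus at least $2^{-1/2}$. Thus $Y$ has conditional density at most $\sigma^{-k}$.

By (3.1) and (3.2), $|Y|\le\frac32|y(s)-y'|$. The probability in (3.3) is therefore at most $C(r/\sigma)^k$. Since $\sigma\ge C^{-1}|s-s'|^{H'}$, (3.3) follows.

*Step 3.* Let $\mu$ be the image of Lebesgue measure on $[0,1]^m$ under $s\mapsto(s,y(s))$. Let $0\le\theta\le k$ and $\theta H'<m$. Using (3.3) and the inequality $\min\{1,a^k\}\le a^\theta$ for $a>0$, we obtain

$$\mathbb E\,(\mu\times\mu)\{|x-x'|\le r\}\le Cr^\theta\int_{\{z\in R^m:\,|z|\le r\}}|z|^{-\theta H'}dz\le Cr^{m+\theta(1-H')}.$$

By the choice of $H'$ and $\theta$, the last exponent can be made arbitrarily close to

$$m+(1-H)\min\{k,m/H\}=D(n,m,\alpha).$$

Summing over dyadic $r$, we find that for each $\gamma\in(0,D(n,m,\alpha))$ the energy

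$$I_\gamma(\mu)=\iint|x-x'|^{-\gamma}\,d\mu(x)\,d\mu(x')$$

has expectation bounded uniformly in $c\in B(1)$.

By Tonelli's theorem there is one $\omega$ such that, for almost every $c\in B(1)$, we have $I_\gamma(\mu)<\infty$ for all rational $\gamma$ in this interval. A set which carries a probability measure of finite $\gamma$-energy has Hausdorff dimension at least $\gamma$ [5, Chap. 4]. Hence for this $\omega$ and almost every $c\in B(1)$,

$$\dim_H\{(s,y(s)):s\in[0,1]^m\}\ge D(n,m,\alpha).$$

All solutions of (1.1) are regular for these data, so Theorem 1.1(b) supplies the upper bound. Theorem 1.2 is proved. ∎

## 4 Proof of Theorem 1.3

A point $x$ belongs to $P(f,g)$ if and only if

$$\max\{f(y)-f(x),\ g(y)-g(x)\}\ge0\quad\text{for all }y\in R^n. \tag{4.1}$$

In this case $x$ minimizes $\max\{f+t,g\}$ for $t=g(x)-f(x)$, with both functions active. By (4.1) the set $\{(f,g,x):x\in P(f,g)\}$ is closed in $\mathcal M\times R^n$. Therefore the following property holds:

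(P) If $B\subset R^n$ is compact and $O\subset R^n$ is open, then the set of pairs with $P(f,g)\cap B\subset O$ is open in $\mathcal M$.

We also use the fact that pairs of $C^\infty$ functions are dense in $\mathcal M$. Below, $B$ is a closed ball with rational center and radius, $2B$ is the concentric ball of twice the radius, and $l$ is a natural number. The theorem will follow from three lemmas.

**Lemma 4.1** *The pairs with the following two properties form an open everywhere dense subset of $\mathcal M$:*

(i) *$\nabla f\ne\nabla g$ at every point of $P(f,g)\cap B$;*

(ii) *$P(f,g)\cap B$ is covered by open sets $O_j$ with $\sum_j(\operatorname{diam}O_j)^{1+1/l}<1/l$.*

*Proof* Property (i) is open because $B$ is compact and the relation $x\in P(f,g)$ is closed. Property (ii) is open by (P).

Let $f,g$ be smooth, and let $\chi$ be a smooth compactly supported function equal to $1$ near $B$. The image of $(\nabla f,\nabla g)$ is a null set in $R^{2n}$. So there are arbitrarily small $a,b\in R^n$ such that $f+\chi\,a\cdot x$ and $g+\chi\,b\cdot x$ have no common critical point in $B$. By the multiplier rule this pair satisfies (i).

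Now let $(f,g)$ be a smooth pair satisfying (i). For small $c$ the pair $(f+\chi\,c\cdot x,\ g+\chi\,c\cdot x)$ also satisfies (i). The part of its set $P$ lying in $B$ is therefore contained in $L_c^{\rm reg}(f,g)$. By Theorem 1.1(b) with $m=\alpha=1$, this pair satisfies (ii) for almost every small $c$. ∎

**Lemma 4.2** *Let $e\in R^n\setminus\{0\}$. Let $\mathcal U$ be the open set of pairs for which $\nabla(g-f)(x)$ and $e$ are linearly independent at every $x\in B$. Let $\mathcal U'$ consist of the pairs in $\mathcal U$ for which $\{e\cdot x:x\in P(f,g)\cap B\}$ has Lebesgue measure less than $1/l$. Then $\mathcal U'$ is open and dense in $\mathcal U$.*

*Proof* Openness follows from (P). Let $(f,g)\in\mathcal U$ be smooth. Near $B$ there is a smooth vector field $Z$ with $Z\cdot\nabla(g-f)=0$ and $Z\cdot e=1$. For some $s_0>0$, its integral curves $\gamma_x(s)$ with $\gamma_x(0)=x\in B$ exist for $|s|\le s_0$, stay in a compact set $B'$, and satisfy $|(f\circ\gamma_x)''|\le C$.

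Take a smooth compactly supported $\chi$ equal to $1$ on $B'$. For $0<\tau<s_0$ set

$$\Theta(x)=\tau^{3/2}\chi(x)\sin^2(\pi\,e\cdot x/\tau).$$

Then $\|\Theta\|_1\to0$ as $\tau\to0$.

Let $x\in P(f+\Theta,g+\Theta)\cap B$. Since $e\cdot\gamma_x(s)=e\cdot x+s$, there are $s_-\le0\le s_+$ with $s_+-s_-=\tau$ and $\Theta(\gamma_x(s_\pm))=0$. The function $g-f$ is constant along $\gamma_x$, so (4.1) gives

$$f(\gamma_x(s_\pm))\ge f(x)+\Theta(x).$$

On $[s_-,s_+]$ the function $f\circ\gamma_x$ differs from its linear interpolant by at most $C\tau^2$. Evaluating at $s=0$, we get $\Theta(x)\le C\tau^2$, that is,

$$\sin^2(\pi\,e\cdot x/\tau)\le C\tau^{1/2}.$$

The values $e\cdot x$, $x\in B$, which satisfy this inequality form a set of measure at most $C\tau^{1/4}$. Thus $(f+\Theta,g+\Theta)\in\mathcal U'$ for small $\tau$. ∎

**Lemma 4.3** *There is an open everywhere dense set of pairs for which either $P(f,g)\cap B=\emptyset$, or both of the following hold:*

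(i) *for some $\delta\in(0,1/l)$ the set $P(f,g)\cap2B$ contains at least $\delta^{-n+1/l}$ points at mutual distances at least $\delta$;*

(ii) *$\mathcal H^1(P(f,g)\cap2B)>0$.*

*Proof* The first alternative is open by (P). Let $\bar x\in P(f,g)\cap B$. We construct a pair, arbitrarily close to $(f,g)$, in a whole neighborhood of which (i) and (ii) hold. As in [16], we begin by replacing the functions near $\bar x$ with a simple model.

Translating and subtracting constants, we may assume that $\bar x=0$ and $f(0)=g(0)=0$. Then $\max\{f,g\}\ge0$ by (4.1). By the multiplier rule, in suitable orthonormal coordinates

$$\nabla f(0)=(a_0,0,\dots,0),\qquad\nabla g(0)=(-b_0,0,\dots,0),\qquad a_0,b_0\ge0.$$

Let $\kappa>0$, $a=a_0+\kappa$ and $b=b_0+\kappa$. Choose $r\in(0,1)$ so small that $B(2r)\subset2B$ and the gradients of $f-ax_1$ and $g+bx_1$ have norm at most $2\kappa$ on $B(2r)$. Fix a smooth $\chi:R^n\to[0,1]$ supported in $B(2)$ and equal to $1$ on $B(1)$. Define

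$$f_1=f+\chi(x/r)(ax_1-f),\qquad g_1=g+\chi(x/r)(-bx_1-g).$$

Then $\max\{f_1,g_1\}\ge-4\kappa r$ everywhere. Moreover $\|f_1-f\|_1,\|g_1-g\|_1\le C\kappa$, where $C$ depends only on $\chi$.

Choose $\rho\in(0,r/2)$ with $(a+b)\rho<\kappa r$. For a sufficiently small $\delta<\min\{1/l,\rho\}$ there is a finite set $K\subset B(\rho)$ of at least $\delta^{-n+1/l}$ points, with mutual distances at least $3\delta$ and distinct first coordinates. Put

$$\psi(x)=\chi(2x/r)\Big(1-\sigma\prod_{z\in K}|x-z|^2\Big).$$

For small $\sigma>0$ we have $0\le\psi\le1$, $|\nabla\psi|\le C/r$ and $\{\psi=1\}=K$. Set

$$\tilde f=f_1-6\kappa r\psi,\qquad\tilde g=g_1-6\kappa r\psi.$$

Then $\|\tilde f-f\|_1,\|\tilde g-g\|_1\le C\kappa$.

Let $z\in K$. On $B(r)$,

$$\max\{\tilde f-az_1,\ \tilde g+bz_1\}=\max\{a(x_1-z_1),\,-b(x_1-z_1)\}-6\kappa r\psi\ge-6\kappa r,$$

with equality only at $x=z$. Outside $B(r)$ the left-hand side exceeds $-5\kappa r$. Hence $z$ is the unique minimizer of $\max\{\tilde f+t_z,\tilde g\}$, where $t_z=-(a+b)z_1$. Since $\nabla\psi(z)=0$, neither $\nabla\tilde f(z)$ nor $\nabla\tilde g(z)$ is zero.

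The unique minimizer of a continuous coercive function is stable under uniformly small perturbations. So if $(\hat f,\hat g)$ is close to $(\tilde f,\tilde g)$ and $t$ is close to $t_z$, then every minimizer $x$ of $\max\{\hat f+t,\hat g\}$ satisfies

$$|x-z|<\delta,\qquad\nabla\hat f(x)\ne0,\qquad\nabla\hat g(x)\ne0.$$

The first relation, for all $z\in K$, gives (i) for $(\hat f,\hat g)$. The other two force both functions to be active at $x$, so that $t=(\hat g-\hat f)(x)$. Thus the locally Lipschitz function $\hat g-\hat f$ maps $P(\hat f,\hat g)\cap2B$ onto a set containing an interval. This gives (ii). ∎

*Completion of the proof.* Intersect the open everywhere dense sets of Lemmas 4.1 and 4.3 and the sets $\mathcal U'\cup(\mathcal M\setminus\overline{\mathcal U})$ of Lemma 4.2, over all $B$, all $l$ and all nonzero rational vectors $e$. Let $(f,g)$ belong to this intersection, and put $P=P(f,g)$.

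Lemma 4.1 gives assertion (a) and the bound $\dim_HP\le1$.

Let $x\in P$. Since $\nabla(g-f)(x)\ne0$ and $n\ge2$, there is a rational basis $e_1,\dots,e_n$ none of whose vectors is parallel to this gradient. By Lemma 4.2, for a small ball $B$ containing $x$ in its interior, each of the sets $\{e_i\cdot y:y\in P\cap B\}$ is null. Hence $x$ lies in the interior of arbitrarily small parallelepipeds whose boundaries miss $P$. So $P$ is totally disconnected.

If $\gamma$ is a Lipschitz curve, then each function $e_i\cdot\gamma$ maps $\gamma^{-1}(P\cap B)$ to a null set, and therefore has zero derivative almost everywhere on it. Thus $\gamma'=0$ almost everywhere on $\gamma^{-1}(P\cap B)$, and the curve meets $P\cap B$ in an $\mathcal H^1$-null set. Countably many such balls cover $P$, so (b) holds.

Finally, let $V$ be an open set which meets $P$. Choose $B$ with $P\cap B\ne\emptyset$ and $2B\subset V$. Lemma 4.3(ii) gives $\dim_H(P\cap V)\ge1$. In the same way Lemma 4.3(i), applied for all $l$, shows that every nonempty bounded relatively open subset of $P$ has upper box dimension $n$.

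Since $P$ is closed, $P\cap V$ is a Baire space. If it is a countable union of bounded sets, then the closure of one of them contains a nonempty relatively open subset of $P$. Passing to the closure does not change upper box dimension, so this set has upper box dimension $n$. Therefore $\dim_P(P\cap V)=n$. Theorem 1.3 is proved. ∎
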